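\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{On the Price of Adversarial Robustness in FDR Control:\\
One False Discovery per Corrupted p-Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who rewrites a few p-values can break the false discovery rate (FDR) guarantee of the Benjamini--Hochberg (BH) procedure. We determine what it costs to restore the guarantee. Our adversary sees all $N$ p-values, knows which hypotheses are null, and then replaces any $c$ of the p-values. For independent p-values and any level $q\le 1/4$, we give a step-down procedure whose FDR is at most $q$ under every such attack, in finite samples and for all alternative distributions. It starts at rank $\lceil5(c+3)/q\rceil$ and replaces BH's critical value $qk/N$ by $(qk-\Delta_k)/N$, where $\Delta_k=c+3+5(c+3)^2/(qk)$. Conversely, as $N\to\infty$, no robust procedure can match the rejections obtained with an offset below $c-q^2/(1-q)$. The limiting price is therefore $c$, up to an absolute additive constant. Under positive dependence, step-down BH retains its guarantee once $2c$ false discoveries are set aside. In contrast, one corrupted p-value can raise the FDR of ordinary step-up BH to $(1-o(1))\,q\log(1/q)$ as $q\to0$, even when the discoveries are numerous. The main proof combines a balls-into-bins account of the adversary's budget with a reflection inequality for the records of weighted uniform order statistics.
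\end{abstract}

\section{Introduction}
The BH procedure \cite{BH} is the standard way to control the FDR. Through conformal p-values \cite{Bates} it is now also used for tasks such as fraud detection, where someone may have an interest in tampering with its input. Chen, Szechtman and Seri \cite{CSS} showed that tampering works. Their algorithm INCREASE-$c$ moves $c$ null p-values into the rejection region, and this adds about $c\,\E[1/R]$ to the FDR, where $R$ is the resulting number of rejections.

Their paper leaves the defender's question open: can FDR control be guaranteed against every attack of budget $c$, and how much of BH must be given up? At rank $k$, BH allows for $qk$ false discoveries. INCREASE-$c$ suggests that $c$ of these must be reserved for the adversary. It is not clear that this reserve is enough. Besides planting nulls, an adversary who has seen the data can influence \emph{where the procedure stops}, and so can select a threshold at which the untouched nulls happen to be over-represented. The usual martingale and leave-one-out proofs do not survive such a selection. We show that, for a suitable step-down rule, the selection is worth almost nothing, and a reserve of essentially $c$ suffices.

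\subsection{Literature Review}
The closest work is \cite{CSS}, whose adversary we adopt. It evaluates particular attacks on BH and does not propose a defense. Byzantine attacks on distributed FDR procedures are studied in \cite{VRV,ZPXV}. Zhang et al.\ \cite{ZPXV} compute the FDR when a fixed set of p-values is captured and set to $0$ or $1$. Their countermeasure requires knowing both the attack and the captured nodes. For conformal novelty detection, \cite{ZPCXV} bounds the FDR when a fixed set of test points is attacked in a manner invariant to the order of the other nulls. Our adversary chooses both the indices and the new values after seeing everything. Sharp costs per corrupted record have also been found for anytime-valid leaderboard claims \cite{KH}, where the error criterion is different.

Existing protection against an adversarially chosen threshold comes from bounds that hold at all thresholds at once. For procedures compliant with BH's critical values, Dwork, Su and Zhang \cite{DSZ} bound a variant of the FDR by a constant multiple of $q$, and Su \cite{Su} bounds the FDR by $q+q\log(1/q)$. Both allow arbitrary alternative p-values. Katsevich and Ramdas \cite{KR} give simultaneous confidence bounds for the number of false discoveries. Adding $c$ to such bounds yields robust procedures, at a cost that grows with the number of discoveries. Remark \ref{rem:uniform} explains why maximizing over all thresholds cannot give a bounded offset.

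Several of our tools are classical. Starting a stepwise test at an intermediate rank goes back to \cite{TLD}. We take from Lehmann and Romano \cite{LR} the idea of conditioning on the alternatives, so that a step-down rule makes deterministic demands on the nulls. We also use R\'enyi's independence property of order statistics \cite{Renyi} and the positive dependence argument of \cite{BY,BR}.

\subsection{Preliminaries}
The indices $1,\dots,N$ are split into unknown sets $\mathcal H_0$ of nulls and $\mathcal H_1$ of alternatives, and $\pi_0=|\mathcal H_0|/N$. The uncorrupted p-values are $p\in[0,1]^N$. Every null p-value is super-uniform, meaning $\PP(p_i\le t)\le t$. We consider two settings.
\begin{itemize}
\item \emph{Independence:} the null p-values are independent of one another and of the vector of alternative p-values. The joint law of the alternatives is arbitrary.
\item \emph{PRDS} \cite{BY}: for each $i\in\mathcal H_0$ and each coordinatewise increasing set $D$, the function $t\mapsto\PP(p\in D\mid p_i\le t)$ is nondecreasing.
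\end{itemize}
If a procedure $\mathcal A$ makes $R$ rejections on input $p$, of which $V$ are null, then $\FDP[\mathcal A;p]=V/(R\vee1)$. We write $x_+=x\vee0$.

\subsection{Step-Up and Step-Down Procedures}
Fix a starting rank $k_0$ and critical values $0<t_{k_0}<\dots<t_N<1$. With $p_{(1)}\le\dots\le p_{(N)}$ the sorted input, define
\begin{align*}
\text{step-up:}\quad &R=\max\{k\ge k_0: p_{(k)}\le t_k\},\\
\text{step-down:}\quad &R=\max\{k\ge k_0: p_{(j)}\le t_j\text{ for all }k_0\le j\le k\}.
\end{align*}
Either rule rejects the p-values that are at most $t_R$, and there are exactly $R$ of them. If the set is empty, nothing is rejected and $R=0$. The procedure $BH_q$ is the step-up rule with $k_0=1$ and $t_k=qk/N$. For independent uniform nulls its FDR equals $\pi_0q$ \cite{BY}.

\subsection{The Adversary and the Robust Control Problem}
As in \cite{CSS}, the adversary knows $p$, $\mathcal H_0$ and the procedure, and may alter any $c\ge1$ entries of $p$. The decision maker sees only the result $p'$ and knows the budget $c$. The goal is to ensure that
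\[
\FDR_c(\mathcal A):=\E\Big[\max_{p':\,\|p-p'\|_0\le c}\FDP[\mathcal A;p']\Big]\le q .
\]
Since the maximum is inside the expectation, this covers all attacks simultaneously. For a randomized procedure, the FDP is first averaged over its internal randomness. We write $R'$ and $V'$ for the numbers of rejections and false rejections on input $p'$.

\subsection{Main Results}
Section \ref{sec:bins} reduces every attack on a step-down rule to a few inequalities on the uncorrupted data.

Section \ref{sec:alg} presents the procedure DISCOUNT-$c$ and our main result, Theorem \ref{thm:main}: under independence, it has $\FDR_c\le q$. Its offset from BH's critical values tends to $c+3$ as the rank grows.

Section \ref{sec:theory} shows that no procedure can have a limiting offset below $c-q^2/(1-q)$ (Theorem \ref{thm:lower}), and that DISCOUNT-$c$ gives up only $O_{\PP}(c)$ of BH's discoveries in standard models (Proposition \ref{prop:power}). Under PRDS it proves a robustness guarantee for step-down BH (Theorem \ref{thm:prds}) and shows that step-up rules have no such guarantee (Theorem \ref{thm:stepup}).

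Section \ref{sec:num} tabulates the critical values. All proofs are in the Appendix.

\section{Attacks as Moves of Balls between Bins}\label{sec:bins}
Following \cite{CSS}, we view p-values as balls and the intervals between critical values as bins. Let $B^0_{\le j}$ and $B^1_{\le j}$ count the null and alternative entries of the \emph{uncorrupted} vector $p$ that are at most $t_j$, and let $B_{\le j}$ be their sum. A step-down rule passes rank $j$ only if it finds at least $j$ balls in $[0,t_j]$. The alternatives supply $B^1_{\le j}$ of them and the adversary at most $c$. The nulls must therefore meet the \emph{demand}
\begin{equation}\label{eq:demand}
d_j:=j-B^1_{\le j}-c .
\end{equation}

\begin{lemma}\label{lem:budget}
Suppose that $\|p-p'\|_0\le c$ and that a step-down rule makes $R'=k\ge k_0$ rejections on $p'$. Then $B^0_{\le j}\ge d_j$ for $k_0\le j\le k$. Moreover, there is an integer $r\in[0,c]$ such that
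\[
V'\le d_k+c+r\qquad\text{and}\qquad B^0_{\le k}\ge d_k+2r .
\]
\end{lemma}

In words, the adversary gets more than $d_k+c$ false discoveries at rank $k$ only by removing alternatives from the rejection region. Each removal needs two additional genuine nulls. One takes the place of the removed ball, and the other replaces the null that this unit of budget could have planted. The analysis below depends on this factor of two.

\section{Robust Algorithm: DISCOUNT-$c$}\label{sec:alg}
Put $\tilde c=c+3$ and fix an integer $k_0\ge5\tilde c/q$, by default the smallest one. DISCOUNT-$c$ runs as follows.
\begin{enumerate}
\item For $k_0\le k\le N$, set
\begin{equation}\label{eq:crit}
t_k=\frac1N\Big(qk-\tilde c-\frac{5\tilde c^{\,2}}{qk}\Big).
\end{equation}
\item Sort the received p-values. If $k_0>N$ or $p'_{(k_0)}>t_{k_0}$, reject nothing.
\item Otherwise find the largest $k$ such that $p'_{(j)}\le t_j$ for all $k_0\le j\le k$, and reject the $k$ smallest p-values.
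\end{enumerate}
The offset $qk-Nt_k$ is at most $2\tilde c$ and decreases toward $\tilde c$.

\begin{theorem}\label{thm:main}
Let $0<q\le1/4$ and $c\ge1$. Under independence, for every $N$, every $\mathcal H_0$ and every law of the alternative p-values,
\[
\FDR_c(\text{\upshape DISCOUNT-}c)\le q .
\]
\end{theorem}

The proof bounds the FDP of all attacks by a single function of the uncorrupted data. The next lemma controls its mean. In the application, $\gamma_i$ is the threshold by which the step-down rule demands to have seen $i$ nulls.

\begin{lemma}[Reflection inequality for records]\label{lem:record}
Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N\ge5$ independent $U(0,1)$ variables. Let $I=\{4,\dots,\lfloor(N+3)/2\rfloor\}$, and let $\gamma_i\in(0,\infty]$, $i\in I$, be deterministic. For $i\in I$ define
\[
\mu_i=\frac{i-3}{N-3},\qquad
u_i=\min_{4\le j\le i}\frac{\gamma_j}{\mu_j},\qquad
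X_i=\Big(\frac{(2-u_i)_+\,\mu_i}{U_{(i)}}\Big)^2 .
\]
Call $i\in I$ \emph{reachable} if $U_{(j)}\le\gamma_j$ for all $4\le j\le i$. Let $W$ be the largest $X_i$ over reachable $i$, with $W=0$ if there is none. Then $\E W\le1$.
\end{lemma}

The idea is to follow the running maximum of the $X_i$. At a reachable index it can increase only if $U_{(i)}\le u_i\mu_i$. The mirror image of this event about $\mu_i$ is $U_{(i)}\ge(2-u_i)\mu_i$, which says that $X_i\le1$. The increments made on these mirror events add up to at most one. A reflection shows that, index by index, they dominate the original increments in expectation. As a result, the bound does not grow with the number of thresholds available to the adversary.

\begin{remark}\label{rem:uniform}
A bound that maximizes over all thresholds cannot give Theorem \ref{thm:main}. Suppose that $Nt_k=v_k>0$ does not depend on $N$ and that $v_k/k\to q$. If all p-values are independent uniform nulls, then
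\[
\liminf_{N\to\infty}\E\max_{k\ge k_0}B^0_{\le k}/k\ \ge\ \E\sup_{k\ge k_0}\Pi(v_k)/k\ >\ q ,
\]
where $\Pi$ is a unit-rate Poisson process. Indeed, the supremum is at least $q$ by the law of large numbers, and it exceeds $q$ with positive probability.
\end{remark}

\section{Theoretical Analysis: Optimality, Power and Dependence}\label{sec:theory}

\subsection{Case of Independent p-Values}
The offset cannot be reduced by much, even by a randomized procedure or one that is not stepwise.

\begin{theorem}\label{thm:lower}
Let $0<q\le1/4$, $1\le c\le k<N$ and $0\le\Delta<qk$. Let $\mathcal S$ be the step-down rule with starting rank $k$ and critical values $(qj-\Delta)/N$. Suppose that a procedure $\mathcal A$ rejects everything $\mathcal S$ rejects whenever the input has at least $k$ zero entries. If $\FDR_c(\mathcal A)\le q$ for every model in the independent setting, then
\[
k\ge\frac cq\qquad\text{and}\qquad
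\Delta\ge c-\frac{q^2}{1-q}-\frac{q\,k(k+1)}{(1-q)N}.
\]
\end{theorem}

For each $k_0\le k<N$, DISCOUNT-$c$ satisfies these hypotheses with $\Delta=\tilde c+5\tilde c^{\,2}/(qk)$. Letting $N\to\infty$ and then $k\to\infty$, the best possible offset therefore lies between $c-1/12$ and $c+3$. The starting rank $\lceil5\tilde c/q\rceil$ is also of the smallest possible order.

The next result converts the offset into lost discoveries. Here the adversary may use its whole budget to suppress rejections.

\begin{proposition}\label{prop:power}
Fix $q\le1/4$. Let the entries of $p$ be i.i.d.\ with a distribution function $G$ that is continuous and strictly concave on $[0,1]$ and continuously differentiable on $(0,1)$, with $G(0)=0$ and $G(t)/t\to\infty$ as $t\downarrow0$. Let $1\le c=o(N)$ and use the default $k_0$. Let $L_N$ be the maximum, over $\|p-p'\|_0\le c$, of the number of hypotheses rejected by $BH_q$ on $p$ but not by DISCOUNT-$c$ on $p'$. Then $L_N=O_{\PP}(c)$ as $N\to\infty$.
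\end{proposition}

The assumptions hold for one-sided tests of z-scores drawn from a nontrivial mixture of $N(0,1)$ and $N(\mu_1,1)$ with $\mu_1>0$. This is the random-label version of the example in \cite{CSS}. In it, BH makes a number of discoveries proportional to $N$.

\subsection{Case of PRDS p-Values}
Conformal p-values are dependent, but they are PRDS \cite{Bates}. The next theorem therefore applies to outlier detection with trusted training and calibration data and corrupted test points.

\begin{theorem}\label{thm:prds}
Assume PRDS. Consider the step-down rule with $t_k=\alpha k/N$, where $0<\alpha<1$, and any starting rank $k_0\ge1$. For all integers $c_\downarrow,c_\uparrow\ge0$,
\[
\E\Big[\max_{p'}\frac{(V'-c_\downarrow-c_\uparrow)_+}{R'\vee1}\Big]\le\pi_0\alpha ,
\]
where $p'$ ranges over the vectors obtained from $p$ by lowering at most $c_\downarrow$ entries and raising at most $c_\uparrow$ entries. In particular, $\FDR_c\le\pi_0\alpha+2c/k_0$.
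\end{theorem}

The first bound holds for every budget, although the rule itself does not use one. For control at level $q$, choose $k_0>2c/q$ and $\alpha=q-2c/k_0$.

One might expect ordinary BH to behave similarly, with a few corruptions mattering little among many discoveries. Under PRDS this is false.

\begin{theorem}\label{thm:stepup}
Fix $0<\alpha<1$. Let $\mathcal A_N$ be step-up rules with starting ranks $k_0=o(N)$ and with $\max_{k\ge k_0}|t_k-\alpha k/N|\to0$. For every integer $\ell\ge2$,
\[
\limsup_{N\to\infty}\ \sup_{\text{\upshape PRDS models}}\FDR_1(\mathcal A_N)\ \ge\
\alpha\big[1+(1-\alpha)e^{-\alpha\ell}\log\ell\big].
\]
\end{theorem}

The attack moves one alternative p-value by one bin, and the outcomes counted in the proof have a number of rejections proportional to $N$. For $\alpha=0.1$ and $\ell=6$ the bound exceeds $0.188$. With $\ell=\lceil1/(\alpha\log(1/\alpha))\rceil$ it equals $(1-o(1))\alpha\log(1/\alpha)$ as $\alpha\to0$. To leading order, this is the most that can be achieved against BH by controlling \emph{all} the alternatives \cite{Su}. Our construction borrows Su's device of stopping just after the smallest null. In particular, no offset of size $o(N)$ makes step-up BH robust under PRDS.

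\section{Numerical Illustration}\label{sec:num}
The table gives the ratio of the critical value \eqref{eq:crit} to BH's, for $q=0.1$. In parentheses is the ceiling on this ratio from Theorem \ref{thm:lower} as $N\to\infty$. All entries are evaluated from the formulas.
\begin{center}
\begin{tabular}{|r|r|ccc|}\hline
$c$&$k_0$&$k=1000$&$k=5000$&$k=10000$\\\hline
1&200&.952 (.990)&.992 (.998)&.996 (.999)\\
10&650&.786 (.900)&.971 (.980)&.986 (.990)\\
50&2650&--&.838 (.900)&.933 (.950)\\\hline
\end{tabular}
\end{center}

\section{Conclusions}
Finite-sample FDR control is possible against an omniscient adversary without any assumption on the alternatives. Under independence, its limiting price is one false discovery per corrupted p-value, up to an additive constant. The guarantee relies on stepping down, which has a cost of its own: DISCOUNT-$c$ rejects nothing if it fails at rank $k_0$, even when BH would find a later crossing. We have not optimized the constants $3$ and $5$ or the restriction $q\le1/4$. We also do not know the best coefficient of $c$ under PRDS, where Theorem \ref{thm:prds} gives $2$.

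\section{Appendix}

\subsection{Attacks as Moves of Balls between Bins}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
For $k_0\le j\le k$, at least $j$ entries of $p'$ are at most $t_j$. Hence $B^0_{\le j}+B^1_{\le j}+c\ge j$, which is the first claim.

Suppose that $c_0$ nulls and $c_1$ alternatives were altered, so that $c_0+c_1\le c$. The $k$ rejected entries are exactly those with $p_i'\le t_k$. Therefore
\[
V'\le B^0_{\le k}+c_0\qquad\text{and}\qquad k-V'\ge B^1_{\le k}-c_1 .
\]
Put $r=(V'-d_k-c)_+$. The second inequality gives $r\le c_1$. If $r=0$, the first claim finishes the proof. If $r>0$, then $B^0_{\le k}\ge V'-c_0=d_k+r+(c-c_0)\ge d_k+2r$.
\end{proof}

\subsection{Robust Algorithm: DISCOUNT-$c$}

\begin{proof}[Proof of Lemma \ref{lem:record}]
Let $M_3=0$ and $M_i=\max_{4\le j\le i}X_j$. Only indices in $I'=\{i\in I:u_i<2\}$ can increase $M$. For $i\in I'$ write
\[
M_i-M_{i-1}=J_iX_i,\qquad J_i=(1-M_{i-1}/X_i)_+ .
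\]
The variable $J_i$ is a function of the ratios $U_{(j)}/U_{(i)}$, $j<i$. Given $U_{(i)}$, these ratios are distributed as the order statistics of $i-1$ independent uniforms. Hence $J_i$ is independent of $U_{(i)}$.

\emph{Step 1: two pathwise bounds.} Suppose that $i\in I'$ is reachable and $J_i>0$. Choose $j\le i$ with $u_i=\gamma_j/\mu_j$. Then $u_j=u_i$, so $X_i\ge X_j$ implies
\[
U_{(i)}/\mu_i\le U_{(j)}/\mu_j\le\gamma_j/\mu_j=u_i .
\]
The reachable indices form an initial segment of $I$, and $W$ is the sum of the increments of $M$ over that segment. Thus
\begin{equation}\label{eq:up}
W\le\sum_{i\in I'}J_iX_i\one\{U_{(i)}\le u_i\mu_i\}.
\end{equation}
Next, $U_{(i)}\ge(2-u_i)\mu_i$ is equivalent to $X_i\le1$. The increments of $M$ that end at a value at most $1$ have sum at most $1$. Thus
\begin{equation}\label{eq:down}
\sum_{i\in I'}J_iX_i\one\{U_{(i)}\ge(2-u_i)\mu_i\}\le1 .
\end{equation}

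\emph{Step 2: reflection.} Fix $i\in I'$, and write $\mu=\mu_i\le1/2$ and $s=u_i\mu\in(0,2\mu)$. We claim that
\begin{equation}\label{eq:refl}
\E[X_i;\,U_{(i)}\le s]\le\E[X_i;\,U_{(i)}\ge2\mu-s].
\end{equation}
The density of $U_{(i)}$ is proportional to $x^{i-1}(1-x)^{N-i}$. With $f(x)=x^{i-3}(1-x)^{N-i}$, the claim therefore reads $\int_0^sf\le\int_{2\mu-s}^1f$. For $0\le z<\mu$,
\[
\frac{d}{dz}\log\frac{f(\mu+z)}{f(\mu-z)}
=2(N-3)\Big[\frac{\mu^2}{\mu^2-z^2}-\frac{(1-\mu)^2}{(1-\mu)^2-z^2}\Big]\ge0,
\]
because $\mu\le1-\mu$. So $f(\mu-z)\le f(\mu+z)$, which proves the claim when $s\le\mu$. When $s>\mu$, remove the common interval $[2\mu-s,s]$ from both integrals. What remains is the claim for $2\mu-s<\mu$.

Finally, multiply \eqref{eq:refl} by $\E J_i$, use the independence of $J_i$ and $U_{(i)}$, and sum over $I'$. By \eqref{eq:up} and \eqref{eq:down}, $\E W\le1$.
\end{proof}

The next elementary inequality accounts for the form of the critical values \eqref{eq:crit}.

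\begin{lemma}\label{lem:alg}
Let $0<\varepsilon\le1/5$, $\lambda=1-\varepsilon-5\varepsilon^2$, $0\le\rho\le\varepsilon$ and $\eta\in\mathbb R$. Put $Z=(\eta+2\rho/\lambda)(2-1/\eta)$ if $\eta\ge1/2$, and $Z=0$ otherwise. Then
\[
\lambda\eta+\varepsilon+\rho\le(3+Z^2)/4 .
\]
\end{lemma}

\begin{proof}
Note that $\lambda\ge3/5$. The left side increases with $\eta$, and $Z=0$ for all $\eta\le1/2$. So we may assume $\eta\ge1/2$. Put $y=1/\eta-1\le1$ and $D=(1-Z)/2$. Then
\[
1-D=\eta+\rho(1-y)/\lambda,\qquad (3+Z^2)/4=1-D+D^2 .
\]
The left side of the claim equals $\lambda(1-D)+\varepsilon+\rho y$. Hence the right side minus the left side is
\[
Q=D^2-(1-\lambda)D+5\varepsilon^2-\rho y .
\]
If $y\le0$, then $Q\ge5\varepsilon^2-(1-\lambda)^2/4\ge0$, because $1-\lambda\le2\varepsilon$.

Now let $y>0$. Since $\eta\ge1/2$,
\[
y=(1-\eta)/\eta\le2(1-\eta)\le2D+2\varepsilon(1-y)/\lambda .
\]
This rearranges to $(\lambda+2\varepsilon)y\le2\lambda D+2\varepsilon$. As $\lambda+2\varepsilon=1+\varepsilon(1-5\varepsilon)\ge1$, we obtain $\rho y\le\varepsilon(2\lambda D+2\varepsilon)$. Consequently
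\[
Q\ge D^2-\varepsilon(3+3\varepsilon-10\varepsilon^2)D+3\varepsilon^2 .
\]
Since $0<3+3\varepsilon-10\varepsilon^2\le3+9/40<\sqrt{12}$, this quadratic in $D$ has negative discriminant, and $Q\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There is nothing to prove unless $N\ge k_0$, in which case $N\ge20/q\ge80$. Condition on the alternative p-values. The demands $d_j$ in \eqref{eq:demand} are then deterministic.

By the randomized probability integral transform, there are independent $U(0,1)$ variables $U_i\le p_i$ for $i\in\mathcal H_0$. Add further independent uniforms to obtain $N$ in total. Then $\#\{i:U_i\le t_j\}\ge B^0_{\le j}$ for all $j$. Let $W$ be the variable of Lemma \ref{lem:record} for
\[
\gamma_i=\min\{t_j:\ k_0\le j\le N,\ d_j\ge i\},\qquad\min\emptyset=\infty .
\]
Let $\mathcal G$ be the event that at most $N/2$ of the $U_i$ lie in $[0,q]$. We show that on $\mathcal G$, every $p'$ with $\|p-p'\|_0\le c$ satisfies
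\begin{equation}\label{eq:cert}
\FDP[\text{DISCOUNT-}c;p']\le\frac q4\Big[3+\Big(1-\frac3N\Big)^2W\Big].
\end{equation}

This is clear if $R'=0$. Otherwise let $k=R'$ and $d=d_k$, and take $r$ from Lemma \ref{lem:budget}. Set
\[
\varepsilon=\frac{\tilde c}{qk},\qquad\lambda=\frac{Nt_k}{qk},\qquad
\rho=\frac r{qk},\qquad\eta=\frac{d-3}{Nt_k}.
\]
These satisfy the hypotheses of Lemma \ref{lem:alg}, so
\[
\frac{V'}{qk}\le\frac{d+c+r}{qk}=\lambda\eta+\varepsilon+\rho\le\frac{3+Z^2}4 .
\]
If $\eta\le1/2$, then $Z=0$ and \eqref{eq:cert} follows.

Suppose that $\eta>1/2$, so that $d\ge4$, and put $i=d+2r$. Lemma \ref{lem:budget} gives $i\le B^0_{\le k}$, and hence $U_{(i)}\le t_k<q$. On $\mathcal G$ this forces $i\le N/2$, so $i\in I$.

The index $i$ is reachable. To see this, take $4\le l\le i$. If $\gamma_l=t_j$ for some $j\le k$, then $B^0_{\le j}\ge d_j\ge l$, and so $U_{(l)}\le\gamma_l$. Otherwise $\gamma_l>t_k\ge U_{(i)}\ge U_{(l)}$.

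Since $\gamma_d\le t_k$, we also have $u_i\le t_k/\mu_d\le1/\eta$. It follows that
\[
\sqrt W\ge\frac{(2-u_i)\mu_i}{U_{(i)}}
\ge\Big(2-\frac1\eta\Big)\frac{d+2r-3}{(N-3)t_k}=\frac N{N-3}\,Z .
\]
This proves \eqref{eq:cert}.

Now take expectations. Using $\E W\le1$ and $(1-3/N)^2\le1-4/N$, we get
\[
\E\max_{p'}\FDP[\text{DISCOUNT-}c;p']\le q-\frac qN+\PP(\mathcal G^{\mathsf c}).
\]
The Chernoff bound gives $\PP(\mathcal G^{\mathsf c})\le(4q(1-q))^{N/2}\le(3/4)^{N/2}$. The quantity $N^2(3/4)^{N/2}$ is below $1$ at $N=80$ and decreases from there. Thus $\PP(\mathcal G^{\mathsf c})\le N^{-2}\le q/N$. Averaging over the alternatives completes the proof.
\end{proof}

\subsection{Theoretical Analysis: Optimality, Power and Dependence}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $k-c$ alternatives equal to $0$, and let the remaining p-values be independent uniform nulls. The adversary sets $c$ fixed nulls to $0$. The input then consists of $k$ zeros and $n=N-k$ independent uniforms. In this proof, bin counts refer to that input, $t_j=(qj-\Delta)/N$, and $B_{j+1}=B_{\le j+1}-B_{\le j}$.

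Let $R\ge k$ be the number of rejections of $\mathcal S$. This rule already rejects every alternative, so further rejections can only increase the FDP. Hence
\begin{equation}\label{eq:lb}
q\ge\E\Big[1-\frac{k-c}R\Big]=c\,\E\frac1R+\E\frac{R-k}R .
\end{equation}
The middle expression is at least $c/k$, which gives $k\ge c/q$.

\emph{Step 1: how far the rule continues.} Suppose that $\mathcal S$ has passed rank $l<N$. Given the counts up to $l$, the mean of $B_{l+1}$ is at most $(N-l)(q/N)/(1-t_l)\le q$. If $\mathcal S$ has passed rank $j$ with surplus $y=B_{\le j}-j$, then
\[
R-j=y+\sum_{l=j}^{N-1}B_{l+1}\one\{R\ge l\}.
\]
Given the counts up to $j$, the conditional mean $m$ of $R-j$ thus satisfies $m\le y+q(m+1)$. That is,
\begin{equation}\label{eq:cont}
m\le(y+q)/(1-q).
\end{equation}
For $j=k$ we have $\E y\le qk$. So $\E R\le(k+q)/(1-q)$, and Jensen's inequality gives $\E[1/R]\ge(1-q)/(k+1)$.

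\emph{Step 2: leave one out.} Fix one of the $n$ uniforms. Let $R_0$ and $R_1$ be the numbers of rejections of $\mathcal S$ when it is replaced by $0$ and by $1$, respectively. Then $R_0\ge R$ and $R_1<N$. The uniform is rejected exactly when it is at most $t_{R_1+1}$, and in that case $R=R_0$. With $H=R_0-R_1-1\ge0$, this gives
\[
\E\frac{R-k}R=n\,\E\frac{t_{R_1+1}}{R_0}
=\frac nN\Big(q-\E\frac{\Delta+qH}{R_0}\Big).
\]
When the uniform is replaced by $0$, the rule passes rank $R_1+1$ with surplus $0$. The event $\{R_1+1=j\}$ is determined by the counts up to $j$, and Step 1 applies equally to this input. So \eqref{eq:cont} yields $\E[H\mid R_1]\le q/(1-q)$. Given $R_1$, the variable $1/R_0$ is a decreasing function of $H$. Chebyshev's covariance inequality then gives $\E[H/R_0]\le\frac q{1-q}\E[1/R_0]$.

Substituting into \eqref{eq:lb} and using $R_0\ge R$, we obtain
\[
\Big(c-\Delta-\frac{q^2}{1-q}\Big)\E\frac1R\le\frac{qk}N .
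\]
The lower bound on $\E[1/R]$ from Step 1 finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Let $C(j)=\#\{i:p_i\le qj/N\}$, and let $\tilde k$ be the number of rejections of $BH_q$ on $p$. Put $s=\lceil2\tilde c/q\rceil$, $h=s+c$ and $j_0=k_0-s$. Then $t_k\ge q(k-s)/N$ and $h\le j_0=o(N)$. Define
\[
\tau=\min\{j\ge j_0:C(j)<j+h\}.
\]
Suppose that $\tau>j_0$. For $k_0\le k\le\tau-1+s$, any attack leaves at least $C(k-s)-c\ge k$ entries in $[0,t_k]$. DISCOUNT-$c$ therefore rejects every unaltered p-value in $[0,q(\tau-1)/N]$. There are at least $\tau$ of these, and $BH_q$ rejects all of them on $p$. Hence $L_N\le\tilde k-\tau$.

Let $x^*$ be the unique root of $G(qx)=x$ in $(0,1)$. We claim that $\tau/N\to x^*$ in probability. For any $K\ge4$ there is $a>0$ such that $G(qx)\ge Kx$ on $[0,a]$. For $j_0\le j\le aN$, the Chernoff bound gives
\[
\PP(C(j)<j+h)\le\PP(C(j)<2j)\le e^{-Kj/8}.
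\]
The sum over $j\ge1$ tends to $0$ as $K\to\infty$. For $j\ge aN$, the Glivenko--Cantelli theorem and $h=o(N)$ locate the first crossing at $(x^*+o_{\PP}(1))N$. This proves the claim.

Condition on $\tau$ and on the p-values in $[0,q\tau/N]$. Then $C(\tau+u)-C(\tau)$ is binomial. By concavity its mean is at most
\[
u\cdot qG'(q\tau/N)\,\frac{1-C(\tau)/N}{1-G(q\tau/N)} .
\]
The coefficient of $u$ converges in probability to $qG'(qx^*)$, which is less than $1$ by strict concavity. With probability tending to one it is therefore at most $1-2\delta$, for a fixed $\delta>0$. If $\tilde k=\tau+u$ with $u\ge h/\delta$, then $C(\tau+u)-C(\tau)>u-h\ge(1-\delta)u$. By the Chernoff bound, this has conditional probability at most $e^{-\delta'u}$, where $\delta'>0$ depends only on $\delta$. Summing over $u$ gives $\tilde k-\tau=O_{\PP}(h)=O_{\PP}(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prds}]
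From the uncorrupted data, define
\[
\beta_j=\frac{j-B^1_{\le j}-c_\downarrow}j,\qquad
\sigma=\max\Big\{j\ge k_0:\ \frac{B^0_{\le j}}j\ge\max_{k_0\le l\le j}\beta_l\Big\},
\]
with $\sigma=k_0$ if the set is empty. Lowering any entry of $p$, null or alternative, can only enlarge this set. So $\sigma$ is nonincreasing in $p$.

Consider an attack with $R'=k\ge k_0$. Passing the ranks $k_0,\dots,k$ requires $B^0_{\le j}/j\ge\beta_j$ at each of them. A maximizer $j^*$ of $\beta_j$ over these ranks therefore belongs to the set defining $\sigma$. Hence $\sigma\ge j^*$, and
\[
\frac{B^0_{\le\sigma}}\sigma\ge\beta_{j^*}\ge\beta_k\ge\frac{V'-c_\downarrow-c_\uparrow}k .
\]
The last step uses $k-V'\ge B^1_{\le k}-c_\uparrow$. The left side is nonnegative and does not depend on the attack, so it remains to bound its mean. We do this as in \cite{BY,BR}.

Fix $i\in\mathcal H_0$. Let $g_j=\PP(\sigma\le j\mid p_i\le t_j)$, with $g_j=0$ if $j<k_0$ or if the conditioning event is null. The event $\{\sigma\le j-1\}$ is increasing, so PRDS gives $\PP(\sigma=j\mid p_i\le t_j)\le g_j-g_{j-1}$. By super-uniformity,
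\[
\E\frac{\one\{p_i\le t_\sigma\}}\sigma\le\frac\alpha N\sum_{j=k_0}^N(g_j-g_{j-1})\le\frac\alpha N .
\]
Summing over $\mathcal H_0$ proves the first statement. For the second, take $c_\downarrow=c_\uparrow=c$ and note that $R'$ is either $0$ or at least $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stepup}]
Fix $n\ge2$ and put $\kappa=\ell-1$. For a large integer $b$, let $N=(n+\kappa)b$, so that $k_0\le b$. The nulls form $n$ blocks of size $b$. All p-values in block $i$ equal $U_i$, where $U_1,\dots,U_n$ are independent uniforms. The $\kappa b$ alternatives are the constants $t_{b+2},\dots,t_{\ell b+1}$. This model is PRDS, since $p$ is nondecreasing in each of the independent variables $U_i$. We have
\[
B^1_{\le k}=\min\{(k-b-1)_+,\kappa b\}.
\]
Let $J_b=\max\{j\in\{1,\dots,n\}:U_{(j)}\le t_{(j+\kappa)b}\}$, with $J_b=0$ if there is no such $j$.

\emph{Step 1: the attack.} If $J_b=j\ge2$, the adversary does nothing. The rule rejects all alternatives and at least $(j+\kappa)b$ hypotheses in total. Its FDP is at least $j/(j+\kappa)$.

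If $J_b=1$, then $B_{\le k}<k$ for every $k>b$. Indeed, if at most one block lies in $[0,t_k]$, then $B_{\le k}\le k-1$. If exactly $j\ge2$ blocks do, then $k>(j+\kappa)b\ge B_{\le k}$. There are now two cases.
\begin{itemize}
\item If $U_{(1)}\le t_b$, the rule rejects only that block, and its FDP is $1$ without any attack.
\item Otherwise let $k\in(b,\ell b]$ be the least rank with $U_{(1)}\le t_k$, so that $B_{\le k}=k-1$. The adversary moves the alternative at $t_{k+1}$ to $t_k$. This raises $B_{\le k}$ to $k$ and changes no other cumulative count. So $R'=k$ and the FDP is $b/k$.
\end{itemize}

\emph{Step 2: the limit.} Put $s_j=\alpha(j+\kappa)/(n+\kappa)$ and $J=\max\{j:U_{(j)}\le s_j\}$, again with default value $0$. As $b\to\infty$, we have $J_b\to J$ almost surely. On $\{J=1\}$, the FDP found in Step 1 converges to $\min\{1,s_1/(\ell U_{(1)})\}$. Given $J=1$, the variable $U_{(1)}$ is uniform on $[0,s_1]$, so this limit has conditional mean $(1+\log\ell)/\ell$. Fatou's lemma gives
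\[
\liminf_{b\to\infty}\FDR_1(\mathcal A_N)\ge\E\frac J{J+\kappa}+\PP(J=1)\frac{\log\ell}\ell .
\]
The first term is the FDR of $BH_\alpha$ on $n$ independent uniform nulls and $\kappa$ zero alternatives. It equals $\alpha n/(n+\kappa)$.

For the second term we use Simes' identity \cite{Simes}: if $0\le mx\le1$, the order statistics of $m$ independent uniforms exceed $x,2x,\dots,mx$, respectively, with probability $1-mx$. The event $\{J=1\}$ requires that exactly one $U_i$ be at most $s_1$, and that the others, in increasing order, exceed $s_2,\dots,s_n$. Rescaling $(s_1,1]$ to the unit interval, we find
\[
\PP(J=1)=ns_1(1-s_1)^{n-1}\Big(1-\frac{s_n-s_1}{1-s_1}\Big)=ns_1(1-s_1)^{n-2}(1-\alpha).
\]
As $n\to\infty$, the first term tends to $\alpha$ and $\PP(J=1)$ tends to $\alpha\ell e^{-\alpha\ell}(1-\alpha)$. This gives the stated bound.
\end{proof}

\end{document}
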